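# Smoothed Bellman Error Embedding Without a Value Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Touati and Vincent (2020) for SBEED rests on three function classes: policies, value functions and helper functions. We ask whether the policy class alone is enough, assuming that it contains the entropy-regularized optimal policy. The answer depends on the data. If several rollouts may leave the same state, a fixed batch gives the $1/\sqrt n$ rate, up to logarithms, under the same concentrability coefficient. Ordinary interactive episodes also suffice when one transition carries bounded $\chi^2$-information. Logged trajectories do not: their number must be exponential in the horizon, even with two candidate policies and constant concentrability. Both positive results allow stochastic transitions and hold at every temperature $\lambda>0$, with no factor $1/\lambda$. Both fail at $\lambda=0$.

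## 1. Introduction

Guarantees for reinforcement learning (RL) with function approximation assume that certain functions can be represented. A minimal assumption is that the policy we want to learn can be represented. For the unregularized objective this is known to be too weak (Krishnamurthy et al., 2016), so most analyses also require a value class, and often a class containing its Bellman backups.

SBEED (Dai et al., 2018) keeps these requirements separate. It uses a policy class $\mathcal P$, a value class $\mathcal V$ and a helper class $\mathcal G$. Touati and Vincent (2020) bound its error by the sizes and approximation errors of all three. Since their bound matches that of the unregularized algorithm MSBO (Xie and Jiang, 2020), they find no clear benefit from entropy.

This paper asks whether $\mathcal V$ and $\mathcal G$ can be removed. We show that every candidate policy implies a value function, and that a single rollout estimates all the implied values at once. This gives a batch algorithm (Theorem 1) and an interactive algorithm that needs no simulator (Theorem 2). We then prove that logged trajectories cannot replace these two kinds of data (Theorem 3), even under coverage that suffices when a value class is available. The interactive result also shows that $Q^\star$-realizability and pushforward coverability suffice for ordinary online RL. The earlier results that we know for that setting require resets to previously visited states.

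## 2. Preliminaries and Setting

### 2.1 Markov Decision Processes

Let $(\mathcal S,\mathcal A,\gamma,P,R,d_0)$ be a discounted MDP with rewards in $[0,R_{\max}]$. Its state and action spaces are finite, and $\mathcal S$ may be arbitrarily large. Write $H=1/(1-\gamma)$ and $(PV)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$. A policy $\pi$ has return $J(\pi)$ and normalized discounted occupancy $d^\pi$, on states or on state-action pairs. Let $\pi^\star$ be an optimal policy.

**Entropy regularized MDP.** For $\lambda>0$, define
$$r_\pi(s,a)=R(s,a)-\lambda\ln\pi(a|s),\qquad J_\lambda(\pi)=H\,\mathbb E_{d^\pi}[r_\pi].$$
The soft optimal policy, value function and return are $\pi^\star_\lambda$, $V^\star_\lambda$ and $J^\star_\lambda$. We have $0\le V^\star_\lambda\le V_{\max}\triangleq(R_{\max}+\lambda\ln|\mathcal A|)H$. Since $0\le J_\lambda-J\le\lambda H\ln|\mathcal A|$,
$$J(\pi^\star)-J(\pi)\le\lambda H\ln|\mathcal A|+J^\star_\lambda-J_\lambda(\pi).\tag{1}$$
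We therefore state guarantees for $J_\lambda$.

### 2.2 Batch and Interactive Reinforcement Learning

The learner is given a finite class $\mathcal P\subset\{\pi:\lambda\|\ln\pi\|_\infty\le V_{\max}\}$, as in Touati and Vincent (2020), and no other class. In particular $0\le r_\pi\le2V_{\max}$ for $\pi\in\mathcal P$.

Fix a stationary behavior policy $b$. A *rollout* from $s$ follows $b$ and stops after each step with probability $1-\gamma$, so its expected length is $H$. We consider three kinds of data.

- **Forked batch.** Roots $(s,a)$ are drawn independently from a distribution $\mu$. A *probe* of a root consists of two rollouts from $s$, the second with its first action set to $a$. A root may have several independent probes. The collection is nonadaptive and does not depend on $\mathcal P$.
- **Interactive episodes.** Each episode starts from $d_0$ and the learner chooses the actions. It cannot reset to a visited state or sample from $\mu$.
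- **Logged trajectories.** The learner receives independent trajectories of $b$ started from $d_0$.

## 3. Bellman Error Embedding with Implied Values

SBEED is built on the following characterization.

**Lemma 1 (Temporal consistency; Nachum et al., 2017; Dai et al., 2018).** *The pair $(V^\star_\lambda,\pi^\star_\lambda)$ is the only solution $(V,\pi)$ of*
$$V(s)=r_\pi(s,a)+\gamma(PV)(s,a)\qquad\text{for all }(s,a).$$

Because the equation holds for every action, every behavior policy has value $V^\star_\lambda$ under the reward $r_{\pi^\star_\lambda}$. This lets us eliminate $V$.

Given a rollout, let $G_\pi$ be the sum of $r_\pi$ over its steps, and let $G'_\pi$ be the same sum without the first step. Fix an integer $L\ge1$ and a clipping level $B=3LV_{\max}$. Define the *implied value* of $\pi$ and its residual by
$$W_\pi(s)=\mathbb E[G_\pi\wedge B\mid s_0=s],\qquad e_\pi(s,a)=W_\pi(s)-r_\pi(s,a)-\gamma(PW_\pi)(s,a).$$
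Then $|e_\pi|\le2B$. The learner does not know $W_\pi$ and never fits it.

**Batch algorithm.** A probe of $(s,a)$ yields
$$Y_\pi=(G_\pi\wedge B)-r_\pi(s,a)-(G'_\pi\wedge B),$$
where $G_\pi$ comes from its first rollout and $G'_\pi$ from its second. The mean of $Y_\pi$ is $e_\pi(s,a)$.

Let $n=2^K$ with $K\ge1$, and let $\delta\in(0,1)$. At each level $j=1,\dots,K$, take $n/2^j$ roots with $2^j$ probes each, for $2nK$ rollouts in total. Let $\bar Y_{ji}(\pi)$ be the average at root $i$ of level $j$. The output is
$$\hat\pi\in\arg\min_{\pi\in\mathcal P}\ \max_{j,i}\big(|\bar Y_{ji}(\pi)|-t_j\big),\qquad t_j=3B\sqrt{\imath/2^j},\quad \imath=\ln(4n/\delta).\tag{2}$$
The policy $b$ is arbitrary and need not be known.

**Interactive algorithm.** Let $b$ be uniform. From a single rollout with first pair $(s,a)$, form
$$Z_\pi=(G_\pi\wedge B)-|\mathcal A|\,\pi(a|s)\big(r_\pi(s,a)+(G'_\pi\wedge B)\big).$$
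Its mean given $s$ is $f_\pi(s)\triangleq\sum_a\pi(a|s)e_\pi(s,a)$.

The algorithm has parameters $m,\eta,\phi$. It first computes $\hat U(\pi)$, the average of $G_\pi\wedge B$ over $m$ rollouts from $d_0$, and sets $\mathcal P_1=\mathcal P$. Round $k$ is as follows.

1. Choose $\pi_k\in\arg\max_{\pi\in\mathcal P_k}\hat U(\pi)$.
2. Run $m$ episodes. Each follows $\pi_k$ for $T$ steps, where $\Pr(T=t)=(1-\gamma)\gamma^t$, and then performs one rollout. Let $\hat{\mathcal E}_k(\pi)$ be the average of $Z_\pi$.
3. If $\hat{\mathcal E}_k(\pi_k)\le2\eta$, output $\pi_k$. Otherwise set $\mathcal P_{k+1}=\{\pi\in\mathcal P_k:|\hat{\mathcal E}_k(\pi)|\le2\phi\}$.

This is the elimination scheme of OLIVE (Jiang et al., 2017), applied to implied values.

## 4. Analysis

The first assumption is that of Touati and Vincent (2020). The second replaces their two realizability assumptions.

**Assumption 1 (Concentrability).** $C_2\triangleq\max_{\pi\in\mathcal P\cup\{\pi^\star_\lambda\}}\|d^\pi/\mu\|^2_{2,\mu}<\infty$.

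**Assumption 2 (Approximate policy realizability).** Some $\bar\pi\in\mathcal P$ satisfies $\lambda\|\ln\bar\pi-\ln\pi^\star_\lambda\|_\infty\le\epsilon_{\mathcal P}$.

Thus $\epsilon_{\mathcal P}=0$ means $\pi^\star_\lambda\in\mathcal P$. The telescoping argument of Touati and Vincent applies to any value function, and so to implied ones.

**Lemma 2 (Telescoping and suboptimality).** *For every $\pi\in\mathcal P$,*
$$\mathbb E_{d_0}W_\pi-J_\lambda(\pi)=H\,\mathbb E_{d^\pi}e_\pi,\qquad J^\star_\lambda-J_\lambda(\pi)\le2H\sqrt{C_2}\,\|e_\pi\|_{2,\mu}.$$

Next, realizability passes from policies to implied values.

**Lemma 3 (Implied realizability).** *Let $\zeta=2H\epsilon_{\mathcal P}+2^{1-L}V_{\max}$. Then $\|W_{\bar\pi}-V^\star_\lambda\|_\infty\le\zeta$ and $\|e_{\bar\pi}\|_\infty\le\zeta$.*

**Theorem 1 (Forked batch).** *Let Assumptions 1 and 2 hold. Set $L=K$ and $\jmath=\ln(4K|\mathcal P|/\delta)$. With probability at least $1-\delta$, the output of (2) satisfies*
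$$J^\star_\lambda-J_\lambda(\hat\pi)\le2H\sqrt{C_2}\Big(\zeta+14B\sqrt{K\imath\jmath/n}\Big).$$
*In particular, if $\pi^\star_\lambda\in\mathcal P$, then*
$$J(\pi^\star)-J(\hat\pi)\le\frac{\lambda\ln|\mathcal A|}{1-\gamma}+\frac{\sqrt{C_2}}{1-\gamma}\,\tilde O\Big(V_{\max}\sqrt{\ln(2|\mathcal P|)/n}\Big).$$

Here and below, $\tilde O$ hides logarithms of $1/\delta$ and of the displayed parameters other than $|\mathcal P|$. It never hides a dependence on $|\mathcal S|$.

Without forks, the estimates $Z_\pi$ measure only signed averages of residuals. One further quantity makes those averages sufficient.

**Assumption 3 (One-step information).** For some state distribution $\nu$,
$$D\triangleq\mathbb E_{(s,a)\sim\mu}\sum_{s'}\frac{P(s'|s,a)^2}{\nu(s')}<\infty.$$

If $\nu$ is the law of $s'$, then $D-1$ is the $\chi^2$-information between $(s,a)$ and $s'$. A standard special case is *pushforward coverability*: $d_0\le C\nu$ and $P(\cdot|s,a)\le C\nu$ for all $(s,a)$. Taking $\mu=\nu\times\mathrm{Unif}(\mathcal A)$ then gives $C_2\le C|\mathcal A|$ and $D\le C$.

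The rank of $P$ may be arbitrarily large. The next lemma nevertheless bounds the number of rounds.

**Lemma 4 (Short elimination sequences).** *Let Assumptions 1 and 3 hold, and let $\eta>0$. Suppose that $\pi_1,\dots,\pi_N\in\mathcal P$ and $f_1,\dots,f_N:\mathcal S\to[-F,F]$ satisfy, for every $j$,*
$$\mathbb E_{d^{\pi_j}}f_j\ge\eta,\qquad\sum_{i<j}(\mathbb E_{d^{\pi_i}}f_j)^2\le\eta^2/2.$$
*Then $N<9C_2DF^2/\eta^2$.*

**Theorem 2 (Interactive episodes).** *Let Assumptions 1–3 hold and let $0<\epsilon\le V_{\max}$. Suppose $\epsilon_{\mathcal P}\le\epsilon_0$, where $\epsilon_0=\tilde\Theta\big(\epsilon^2/(H^3V_{\max}\sqrt{C_2D})\big)$ and the algorithm's parameters are given in Appendix F. With probability at least $1-\delta$, the interactive algorithm outputs $\hat\pi$ with $J^\star_\lambda-J_\lambda(\hat\pi)\le\epsilon$ after*
$$\tilde O\Big(|\mathcal A|\,C_2^2D^2\Big(\frac{HV_{\max}}{\epsilon}\Big)^6\ln(2|\mathcal P|)\Big)$$
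*episodes, each of expected length at most $2H$. It uses a bound on $C_2D$, but no other knowledge of $\mu$ or $\nu$.*

**Corollary 1 (Unregularized online RL).** *Suppose that $Q^\star$ belongs to a finite class $\mathcal Q\subset[0,R_{\max}H]^{\mathcal S\times\mathcal A}$, and that pushforward coverability holds with constant $C$. For $0<\epsilon\le R_{\max}H$, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from $\tilde O\big(|\mathcal A|^3C^4(H^2R_{\max}/\epsilon)^6\ln(2|\mathcal Q|)\big)$ interactive episodes.*

Logged trajectories also give unbiased estimates of implied values, so one might expect them to suffice. They do not.

**Theorem 3 (Logged trajectories).** *There is an absolute constant $c>0$ with the following property. Let $H\ge1/c$ and $0<\lambda\le1$. For every algorithm that receives at most $e^{cH}$ infinitely long trajectories of the uniform policy $b$, there is an instance with $R_{\max}=1$ such that:*

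1. *$|\mathcal A|=|\mathcal P|=2$ and $\pi^\star_\lambda\in\mathcal P$;*
2. *$C_2\le60$ for $\mu=d^b$, and pushforward coverability holds with $\nu=d^b$ and $C=O(H^2)$;*
3. *with probability at least $1/3$, the output satisfies $J^\star_\lambda-J_\lambda(\hat\pi)\ge cH$.*

For $\lambda\le c/2$, the unregularized loss is then at least $cH/2$. In the construction, one action has the same positive advantage at all values of a hidden counter. Its effect on the observed rewards cancels exactly across those values, unless the action is played much more often than its alternative.

Finally, the standard combination lock shows that Theorems 1 and 2 need regularization.

**Proposition 1 (No regularization).** *Let $\lambda=0$, $R_{\max}=1$ and $H\ge12$. For every learner there is a two-action instance with $\pi^\star\in\mathcal P$ and $C_2,D,\ln|\mathcal P|=O(H)$ on which the following holds. If the learner uses a forked batch with uniform $b$ and interactive episodes, with fewer than $2^{\lfloor H/4\rfloor}/4$ rollouts and episodes in total, then $\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge H/3$.*

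The benefit of entropy here is one of representation. At any positive temperature, $\lambda\ln\pi^\star_\lambda$ is the whole advantage function, whereas $\pi^\star$ records only its maximizers.

**Comparison with prior analysis of SBEED.** In the realizable case, Theorem 1 has the form of the bound of Touati and Vincent (2020), up to logarithms, with $\mathcal V$ and $\mathcal G$ removed. It counts rollouts where they count transitions, and Theorem 3 shows that unforked rollouts would not do. Xi and Xie (2026) remove Bellman completeness by repeated sampling. They keep a realizable $Q$-class and obtain a better horizon dependence. Our levels of probes use the same multiscale allocation principle as theirs. Forked rollouts resemble the vine sampling of Schulman et al. (2015).

**Comparison with policy-based learning.** Correcting observed returns by a model of the advantage goes back to Murphy (2003) and Robins (2004), and the implied value is a clipped, soft version of that idea. Xie et al. (2024) and Jia et al. (2025) obtain guarantees from soft policy realizability when transitions are deterministic. Theorem 1 allows arbitrary transitions. Theorem 2 complements those results, since $D$ can be large for deterministic transitions. For unregularized policy classes, Krishnamurthy et al. (2025) give lower bounds under several forms of access, and an algorithm for Block MDPs that uses both a local simulator and a reset distribution.

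**Comparison with value realizability.** Xie and Jiang (2021) learn from single transitions given a realizable $Q$-class, under a coverage condition that the instances of Theorem 3 satisfy with polynomial constants. Theorem 3 therefore separates value realizability from soft policy realizability. Its masking of states follows Krishnamurthy et al. (2016), Foster et al. (2022) and Jia et al. (2024).

In online RL, Mhammedi et al. (2024) learn under realizability and coverability with a local simulator. Corollary 1 removes the simulator in the pushforward case. Amortila et al. (2024) observed that such kernels are approximately of low rank, and Du et al. (2021) and Jin et al. (2021) extended elimination arguments to infinite dimension. Lemma 4 combines the usual determinant argument with a nuclear-norm bound that grows only as $\sqrt N$.

## 5. Conclusion and Future Work

SBEED's consistency equation makes its value and helper classes unnecessary, given forked data, or given interaction and bounded one-step information. Logged trajectories alone can be exponentially less informative. We have not determined whether Assumption 3 can be removed from Theorem 2, and we do not claim that its exponent $6$ is optimal. Both algorithms search over $\mathcal P$, so efficient implementations also remain open.

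## Appendix

## A. Outline

Appendix B lists notation. Appendices C–F prove the upper bounds, and Appendices G and H prove the lower bounds. Appendix I states the concentration inequalities and the masking lemma.

## B. Notations

| Symbol | Meaning |
|---|---|
| $r_\pi$ | $R-\lambda\ln\pi$ |
| $G_\pi,\ G'_\pi$ | sum of $r_\pi$ along a rollout, with and without its first step |
| $B$ | clipping level $3LV_{\max}$ |
| $W_\pi,\ e_\pi$ | implied value and its residual |
| $f_\pi$ | average of $e_\pi$ over $a\sim\pi$ |
| $\zeta$ | $2H\epsilon_{\mathcal P}+2^{1-L}V_{\max}$ |
| $C_2,\ D$ | coefficients of Assumptions 1 and 3 |

## C. Proofs of Lemmas 2 and 3

**Lemma 2.** The occupancy of any policy $\pi'$ satisfies
$$d^{\pi'}(s')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}d^{\pi'}(s,a)P(s'|s,a).\tag{3}$$
Hence $\mathbb E_{d_0}W_\pi=H\,\mathbb E_{d^{\pi'}}[W_\pi-\gamma PW_\pi]$, and
$$\mathbb E_{d_0}W_\pi-J_\lambda(\pi')=H\,\mathbb E_{d^{\pi'}}\big[e_\pi+\lambda\ln(\pi'/\pi)\big].$$
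Taking $\pi'=\pi$ gives the identity. For $\pi'=\pi^\star_\lambda$, the logarithmic term has nonnegative mean, because that mean is an average of KL divergences. Subtracting the two cases gives
$$J^\star_\lambda-J_\lambda(\pi)\le H\big(\mathbb E_{d^\pi}e_\pi-\mathbb E_{d^{\pi^\star_\lambda}}e_\pi\big).$$
By Cauchy–Schwarz, each expectation is at most $\sqrt{C_2}\|e_\pi\|_{2,\mu}$ in absolute value. ∎

**Lemma 3.** Write $G=G_{\pi^\star_\lambda}$. Its summands are nonnegative. By Lemma 1 they equal $V^\star_\lambda-\gamma PV^\star_\lambda$, so they are at most $V_{\max}$. Telescoping gives $\mathbb E[G\mid s_0=s]=V^\star_\lambda(s)\le V_{\max}$.

We use Khasminskii's stopping argument. Fix $x\ge0$ and consider the first step at which the partial sum exceeds $x$. The partial sum is then at most $x+V_{\max}$, and the remainder has conditional mean at most $V_{\max}$. Therefore
$$\Pr(G>x+3V_{\max})\le\tfrac12\Pr(G>x),\qquad\mathbb E(G-x)_+\le2V_{\max}\Pr(G>x).$$
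It follows that $\Pr(G>B)\le2^{-L}$, and that $h=V^\star_\lambda-W_{\pi^\star_\lambda}$ takes values in $[0,2^{1-L}V_{\max}]$. Since $e_{\pi^\star_\lambda}=\gamma Ph-h$, we also have $|e_{\pi^\star_\lambda}|\le2^{1-L}V_{\max}$.

Replacing $\pi^\star_\lambda$ by $\bar\pi$ changes each summand by at most $\epsilon_{\mathcal P}$. Clipping is 1-Lipschitz, so the implied value changes by at most $H\epsilon_{\mathcal P}$. The residual changes by at most $(H+1+\gamma H)\epsilon_{\mathcal P}=2H\epsilon_{\mathcal P}$. ∎

## D. Proof of Theorem 1

The variable $Y_\pi$ lies in an interval of length at most $3B$. For a fixed policy and a given root $(s,a)$ of level $j$, Hoeffding's inequality gives
$$\Pr\big(|\bar Y_{ji}(\pi)-e_\pi(s,a)|>t_j\big)\le2e^{-2\imath}\le\frac{\delta}{2n}\le\frac12.\tag{4}$$
Call the maximum in (2) the *score* of $\pi$. There are fewer than $n$ roots. By (4) and Lemma 3, with probability at least $1-\delta/2$ the score of $\bar\pi$ is at most $\zeta$, and then so is the score of $\hat\pi$.

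Now let $X_\pi=(|e_\pi|-\zeta)_+$ and $p_j(\pi)=\mu(X_\pi>2t_j)$. By (4), each root of level $j$ independently forces the score above $\zeta$ with probability at least $p_j(\pi)/2$. If $p_j(\pi)>2^{j+1}\jmath/n$, the score is therefore at most $\zeta$ with probability at most $e^{-\jmath}$.

Take a union bound over $\pi$ and $j$. With probability at least $1-\delta$, we have $p_j(\hat\pi)\le2^{j+1}\jmath/n$ for all $j$. Define $t_0$ by the formula in (2). Since $X_{\hat\pi}\le2B\le2t_0$,
$$\mathbb E_\mu X_{\hat\pi}^2\le4t_K^2+\sum_{j=1}^K4t_{j-1}^2\,p_j(\hat\pi)\le\frac{36B^2\imath}{n}+\frac{144B^2K\imath\jmath}{n}\le\frac{180B^2K\imath\jmath}{n}.$$
Thus $\|e_{\hat\pi}\|_{2,\mu}\le\zeta+14B\sqrt{K\imath\jmath/n}$. Lemma 2 and (1) complete the proof. ∎

## E. Proof of Lemma 4

With the convention $0/0=0$, define a matrix and vectors by
$$\Gamma_{s',(s,a)}=\frac{P(s'|s,a)\sqrt{\mu(s,a)}}{\sqrt{\nu(s')}},\qquad w_i(s,a)=\frac{d^{\pi_i}(s,a)}{\sqrt{\mu(s,a)}}.$$
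Then $\|\Gamma\|_{\mathrm F}^2=D$ and $\|w_i\|_2^2\le C_2$. In $\mathbb R^{1+|\mathcal S|}$, set
$$x_i=(1-\gamma,\ \gamma\Gamma w_i),\qquad y_j=(\mathbb E_{d_0}f_j,\ \sqrt\nu\,f_j).$$
By (3), $\langle x_i,y_j\rangle=\mathbb E_{d^{\pi_i}}f_j$. Also $\|y_j\|_2^2\le2F^2$.

Let $X$ have columns $x_1,\dots,x_N$ and singular values $s_1,s_2,\dots$. The nuclear norm of a product is at most the product of the Frobenius norms. Treating the first row separately and using $C_2,D\ge1$, we get
$$\sum_ks_k\le(1-\gamma)\sqrt N+\gamma\sqrt D\sqrt{NC_2}\le\sqrt{NC_2D}.\tag{5}$$

Put $\rho=\eta/(2F)$ and $\Sigma_j=\rho^2I+\sum_{i<j}x_ix_i^\top$. By hypothesis,
$$y_j^\top\Sigma_jy_j\le2\rho^2F^2+\eta^2/2=\eta^2.$$
Since $\langle x_j,y_j\rangle\ge\eta$, Cauchy–Schwarz gives $x_j^\top\Sigma_j^{-1}x_j\ge1$. Hence $\det\Sigma_{j+1}\ge2\det\Sigma_j$. Using (5) and $\ln(1+u^2)\le u$ for $u\ge0$,
$$N\ln2\le\ln\det(I+XX^\top/\rho^2)=\sum_k\ln(1+s_k^2/\rho^2)\le\frac{2F\sqrt{NC_2D}}{\eta}.$$
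The claim follows because $4/(\ln2)^2<9$. ∎

## F. Proofs of Theorem 2 and Corollary 1

### F.1 Parameters and concentration

Set
$$\eta=\frac{\epsilon}{4H},\qquad N=\Big\lceil\frac{36C_2DB^2}{\eta^2}\Big\rceil,\qquad\phi=\frac{\eta}{5\sqrt N},\qquad\epsilon_0=\frac{\phi}{4H}.$$
Let $L$ be the least positive integer with $2^{1-L}V_{\max}\le\phi/2$. Since $\phi\ge\eta^2/(35B\sqrt{C_2D})$ and $B=3LV_{\max}$, this integer exists and is $O(\ln(2C_2DHV_{\max}/\epsilon))$. These choices give $\zeta\le\phi$.

Let $U(\pi)=\mathbb E_{d_0}W_\pi$ and $\mathcal E_k(\pi)=\mathbb E_{d^{\pi_k}}f_\pi$. The rollouts of round $k$ start from $d^{\pi_k}$. Thus $\hat U$ is unbiased for $U$, and $\hat{\mathcal E}_k$ is unbiased for $\mathcal E_k$ given the past.

The variable $Z_\pi$ is a difference of two nonnegative terms, bounded by $B$ and $2B|\mathcal A|\pi(a|s)$. As $a$ is uniform, $|Z_\pi|\le2|\mathcal A|B$ and $\mathbb EZ_\pi^2\le5|\mathcal A|B^2$. By Bernstein's inequality and a union bound, we can choose
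$$m=O\big(|\mathcal A|B^2\phi^{-2}\ln(4N|\mathcal P|/\delta)\big)$$
so that, with probability at least $1-\delta$, all estimates made through round $N$ have error at most $\phi$. We work on this event.

### F.2 Termination

Lemma 3 gives $|\mathcal E_k(\bar\pi)|\le\phi$, so $\bar\pi$ is never eliminated.

Suppose that rounds $1,\dots,N$ all fail to stop. Then $\mathcal E_j(\pi_j)>2\eta-\phi\ge\eta$ for each $j$. Since $\pi_j$ survived the earlier rounds,
$$\sum_{i<j}\mathcal E_i(\pi_j)^2\le9N\phi^2\le\eta^2/2.$$
Lemma 4, with $f_j=f_{\pi_j}$ and $F=2B$, gives $N<36C_2DB^2/\eta^2$. This contradicts the choice of $N$. At most $(N+1)m$ episodes are therefore used, which is the stated bound.

### F.3 Suboptimality

At the stopping round, $\mathcal E_k(\pi_k)\le3\eta$. The choice of $\pi_k$ and Lemma 3 give $U(\pi_k)\ge U(\bar\pi)-2\phi\ge J^\star_\lambda-3\phi$. By Lemma 2,
$$J_\lambda(\pi_k)=U(\pi_k)-H\mathcal E_k(\pi_k)\ge J^\star_\lambda-3\phi-3H\eta\ge J^\star_\lambda-\epsilon.\qquad∎$$

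### F.4 The unregularized case

Set $V_{\max}=R_{\max}H$. Index the candidates by $Q\in\mathcal Q$, associate with each a greedy policy, and replace $r_\pi$ by
$$r_Q(s,a)=R(s,a)+\max_{a'}Q(s,a')-Q(s,a).$$
Then $0\le r_Q\le2V_{\max}$, the greedy policy has the same return under $r_Q$ as under $R$, and $r_{Q^\star}=V^\star-\gamma PV^\star$. These are the only properties used in the identity of Lemma 2, in Lemma 3 with $\epsilon_{\mathcal P}=0$, and in F.1–F.3. Substituting $C_2\le C|\mathcal A|$ and $D\le C$ proves Corollary 1. ∎

## G. Proof of Theorem 3

### G.1 Construction

Take $H$ larger than a sufficiently large absolute constant. Put
$$\beta=\gamma^2,\quad m=\lfloor H/4\rfloor,\quad\theta=\tfrac1{12},\quad\kappa=\ln\cosh\theta,\quad\ell=\lfloor m\kappa/2\rfloor.$$
Then $1/2\le\beta^m\le2/3$ and $\ell=\Theta(H)$. For $0\le t<m$, define
$$\theta_t=\theta\beta^{-t},\qquad\kappa_t=\lambda\ln\cosh(\theta_t/\lambda),\qquad w=\frac{\sum_{j<m}\beta^j\kappa_j}{1-\beta^m/2}.$$
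The function $x\mapsto x\ln\cosh(\theta/x)$ is nonincreasing, and $\lambda\beta^t\le1$. Hence $\beta^t\kappa_t\ge\kappa$ and $w\ge m\kappa$.

On $\mathbb Z_{8\ell}$, let $\psi$ be the triangle wave with $\psi(k)=k$ for $|k|\le2\ell$ and $\psi(k)=4\ell-k$ for $2\ell\le k\le6\ell$. It is odd and 1-Lipschitz. Let
$$\varrho=\tfrac12\mathrm{Unif}\{-\ell,\dots,\ell\}+\tfrac12\mathrm{Unif}(\mathbb Z_{8\ell}).$$
For $|x|\le\ell$, the mean of $\psi(k+x)$ is $x$ under the first component and $0$ under the second. Thus
$$\mathbb E_{k\sim\varrho}\,\psi(k+x)=x/2\qquad(|x|\le\ell).\tag{6}$$
Finally, define
$$p(k)=\frac12+\frac{2\theta\,\psi(k)}{\beta^mw},\qquad u_t(k,a)=\frac{\theta_t}{\gamma}\Big(a-2\big[\psi(k+a)-\psi(k)\big]\Big).$$
We have $|p-\frac12|\le8\theta\ell/(m\kappa)\le\frac12$ and $|u_t|\le3\theta\beta^{-m}\le\frac12$.

For $\sigma\in\{\pm1\}$, the MDP $M_\sigma$ has actions $\pm1$. Its states are a start state, two absorbing states *win* and *lose*, and triples $(\tau,t,k)$. A triple has a side $\tau\in\{\pm1\}$, a position $0\le t<m$ and a counter $k\in\mathbb Z_{8\ell}$. Rewards are $1$ at *win*, $0$ at *lose* and $\frac12$ elsewhere.

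At the start state, action $\tau$ leads to $(\tau,0,k)$ with $k\sim\varrho$. From $(\tau,t,k)$, action $a$ has the following effect.

- With probability $1-\gamma$, the process *exits*. It goes to *win* with probability $\frac12+\mathbf 1\{\tau=\sigma\}u_t(k,a)$, and otherwise to *lose*.
- With probability $\gamma$, it *advances*. If $t<m-1$, it moves to $(\tau,t+1,k+a)$. If $t=m-1$, it moves with probability $p(k+a)$ to $(\tau,0,k')$ with a fresh $k'\sim\varrho$, and otherwise to *win* or *lose* with equal probabilities.

A passage through the positions, starting at position $0$, is a *block*. The *label* of $(\tau,t,k)$ is $(\tau,t)$, and the other three states are their own labels. We mask the triples as in Lemma 6.

### G.2 Realizability

Write $V=v+H(\frac12+\lambda\ln2)$. The equation of Lemma 1 becomes
$$R-\tfrac12+\gamma Pv-v=\lambda\ln(2\pi).\tag{7}$$
Set $v(\textit{win})=H/2$, $v(\textit{lose})=-H/2$, and $v=0$ on side $-\sigma$. The uniform policy satisfies (7) at all these states.

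On side $\sigma$, set
$$\pi(a|t)=\frac{e^{a\theta_t/\lambda}}{2\cosh(\theta_t/\lambda)},\qquad v(t,k)=\beta^{-t}\Big[\beta^mw\,p(k)+\sum_{j=t}^{m-1}\beta^j\kappa_j\Big].$$
By the definition of $w$, $\mathbb E_{k\sim\varrho}v(0,k)=w$. The same formula at $t=m$ gives $v(m,k)=wp(k)$, which is therefore the expected value after completing a block with counter $k$.

An exit has expected value $Hu_t(k,a)$. So, for every $t<m$,
$$\begin{aligned}\gamma Pv-v&=\gamma u_t(k,a)+\beta v(t+1,k+a)-v(t,k)\\&=\gamma u_t(k,a)+2\theta_t[\psi(k+a)-\psi(k)]-\kappa_t\\&=a\theta_t-\kappa_t=\lambda\ln(2\pi(a|t)).\end{aligned}$$
At the start state, (7) holds with $v=\lambda\ln\big((e^{\gamma w/\lambda}+1)/2\big)$ and odds $e^{\gamma w/\lambda}$ for side $\sigma$.

By Lemma 1, this policy, which we call $\pi_\sigma$, is soft optimal in $M_\sigma$. It depends only on labels. Hence $\mathcal P=\{\pi_+,\pi_-\}$ is realizable for either $\sigma$ and every masking. Lemma 1 also gives $\lambda\|\ln\pi_\sigma\|_\infty\le V_{\max}$.

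### G.3 Coverage

Consider a policy that depends only on labels. Within a block, its actions and its advances to position $t$ are independent of the initial counter. Given the label, the counter's law is therefore a mixture of shifts of $\varrho$. Its density relative to the uniform law lies in $[\frac12,\frac52]$.

The occupancy of label $(\tau,t)$ is at most
$$\frac{(1-\gamma)\gamma\beta^t}{1-\beta^m}\le3(1-\gamma)\gamma\beta^t.$$
Under $b$, the first block alone contributes $\frac12(1-\gamma)\gamma\beta^t$. Multiplying the ratios for labels, counters and actions gives $d^\pi/d^b\le6\cdot5\cdot2=60$ on triples.

Under $b$, symmetry gives $\mathbb E\,p(k)=\frac12$ at the end of a block. Each absorbing state thus has occupancy at least $\gamma\beta^m/4\ge1/16$, so the ratio there is at most $32$. At the start state it is at most $2$. Hence $C_2\le60$.

The same lower bounds show that every unmasked state has $d^b$-mass $\Omega(H^{-2})$, which gives pushforward coverability with $C=O(H^2)$. Masking preserves all these ratios.

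### G.4 Indistinguishability

Call an observed trajectory of labels and actions *typical* if, in each block, every partial sum of the actions has absolute value at most $\ell$. Rewards are determined by labels.

A typical trajectory has the same probability in $M_+$ and $M_-$. To see this, note that its probability factors over blocks, because each block draws a fresh counter. The only factor that could depend on $\sigma$ is the outcome of an exit. If the exit follows action $a$ and the earlier actions of the block sum to $x$, then (6) gives
$$\mathbb E_{k\sim\varrho}\,u_t(k+x,a)=\frac{\theta_t}{\gamma}\Big(a-2\cdot\frac a2\Big)=0.$$
The outcome is therefore fair in both MDPs.

Under $b$, a trajectory starts at most two blocks in expectation. By Lemma 5, each is atypical with probability at most $2e^{-\ell^2/(2m)}$. The two laws of $n$ observed trajectories are thus within total variation distance $4ne^{-\ell^2/(2m)}$. For $n\le e^{cH}$ and small enough $c$, this is at most $1/4$.

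Draw $\sigma$ uniformly. A learner that sees only labels guesses it wrongly with probability at least $3/8$. The expected number of visits to triples is finite, so Lemma 6 applies. With enough copies, every learner in the masked MDP assigns probability at least $\frac12$ to side $-\sigma$, with probability at least $1/3$. By averaging, this also holds for some fixed $\sigma$ and masking.

In the centering of (7), such a policy has value at most $\gamma w/2$ at the start state. The optimal value is at least $\gamma w-\ln2$. The loss is at least $\gamma m\kappa/2-\ln2\ge cH$. ∎

## H. Proof of Proposition 1

Let $m=2\lfloor H/4\rfloor$ and draw $\sigma$ uniformly from $\{\pm1\}^m$. Each position $t=0,\dots,m-1$ has a live state and a dead state, both labeled $t$. The process starts live at position $0$ and advances one position per step. It remains live only if it is live and plays $\sigma_t$. After the last position it enters an absorbing state: *win*, with reward $1$, if it is still live, and *lose* otherwise. All other rewards are zero.

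Let $\mathcal P$ consist of the $2^m$ fixed action sequences, and let $\mu$ and $\nu$ be uniform before masking. Then $\pi^\star\in\mathcal P$, the three coefficients are $O(H)$, and $J(\pi^\star)=\gamma^mH\ge H/2$. Mask the live and dead states, and count one execution of $\hat\pi$ as an additional episode. By Lemma 6, we may assume that only labels are seen, at a cost of $1/12$ in probability.

Modify the experiment so that every rollout or episode starting before position $m/2$ reports *lose* on absorption. The transcript is then independent of the first half of $\sigma$. Each report is false with probability at most $2^{-m/2}$. For an episode, this is because its actions must match that first half. For a batch rollout, it is because its last $m/2$ lock actions are uniform.

A union bound shows that $\hat\pi$ wins with probability at most $1/4+1/12=1/3$. Its expected loss is at least $\frac23J(\pi^\star)\ge H/3$, and averaging gives a fixed instance. ∎

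## I. Technical Lemmas

**Lemma 5 (Hoeffding and Bernstein inequalities).** *Let $\bar X$ be the average of $m$ independent copies of $X$.*

1. *If $X$ lies in an interval of length $c$, then $\Pr(|\bar X-\mathbb EX|>t)\le2e^{-2mt^2/c^2}$.*
2. *If $|X|\le c$, then with probability at least $1-\delta$,*
$$|\bar X-\mathbb EX|\le\sqrt{\frac{2\,\mathbb EX^2\ln(2/\delta)}{m}}+\frac{4c\ln(2/\delta)}{3m}.$$
3. *The partial sums $S_t$ of independent uniform signs satisfy $\Pr(\max_{t\le m}|S_t|>\ell)\le2e^{-\ell^2/(2m)}$.*

To *mask* a set of labeled states, replace each of them by $M$ copies with the same rewards and transitions. Whenever a state is drawn, including as a root or an initial state, choose one of its copies uniformly. Name each copy by its label and a number, with the numbers assigned by a uniformly random permutation within each label. Optimal values and optimal policies lift unchanged to the copies.

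**Lemma 6 (Masking).** *Average over the random permutations. During its first $T$ draws of masked states, any experiment can be simulated, within total variation distance $T^2/M$, by a learner that sees only labels, actions and rewards. A root shared by several rollouts counts as one draw.*

*Proof.* We may assume $T^2<M$. Couple the experiment with one in which copies are drawn without replacement. The two differ only if a copy is drawn twice, which has probability at most $T^2/M$. In the second experiment, each new number is uniform among the unused numbers of its label, whatever the underlying states are. The learner can generate these numbers itself. ∎
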